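# Approximate Equilibria of Temporal Action-Graph Games: Improving on Random Play Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether compactly represented dynamic games have compact approximate equilibria. We consider temporal action-graph games (TAGGs) in which players move one at a time, each moves once, and each observes the entire past. With $k$ actions per player and utilities in $[0,1]$, uniformly random play is a $(1-1/k)$-Nash equilibrium. We show that when chance variables are allowed, playing an $\varepsilon$-Nash equilibrium is PSPACE-hard under randomized reductions, for every fixed $k\ge2$ and $\varepsilon<1-1/k$. Polynomial-size circuits for such equilibria always exist if and only if PSPACE $\subseteq$ P/poly. Both results also hold for coarse correlated equilibria, even if only the players' average regret is bounded. When all chance variables are deterministic, an exact equilibrium can be found in PLS, although every $\varepsilon<1-1/k$ remains as hard as the sink-of-verifiable-line problem. Our main tool is an interactive proof for PSPACE that either reaches a verdict or works out the correct answers to almost all the questions it asked.

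## 1 Introduction

Compact representations allow us to write down games whose normal or extensive forms are exponentially large. In the simultaneous-move case they also keep equilibria manageable. A mixed strategy profile of an action-graph game has polynomial size, finding an approximate Nash equilibrium is PPAD-complete [5], and a correlated equilibrium can be found in polynomial time [17; 9]. Multiagent influence diagrams (MAIDs) [12] and the temporal action-graph games (TAGGs) of Jiang, Leyton-Brown and Pfeffer [10] were designed to bring similar benefits to dynamic games.

In a dynamic game, however, a compact description need not give compact strategies. The size bound for TAGGs [10, Lemma 8] places no limit on how much a player observes. The running time for expected utility [10, Theorem 15] depends on the size of the strategy profile, and a strategy written as a table is exponential in the number of variables observed. We might hope to replace the tables by efficient programs, at least when each player has few decisions and we accept a rough approximation.

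**Example 1:** Drivers reach a toll plaza one at a time, and each picks one of $k$ lanes. The state of the roads beyond the plaza evolves in response to their choices and to random events. Each driver sees everything that has happened before she arrives. Her utility, a number in $[0,1]$, depends on her lane and on a later state of the roads.

Games of this kind have no hidden information, simultaneous moves or forgetful players, and they always have pure equilibria. If every driver picks a lane at random, none can gain more than $1-1/k$ by deviating. Does any efficient method have a better guarantee?

Two kinds of PSPACE-hardness are known in related settings. Subgame-perfect equilibria of sequential congestion games are hard to compute [15]. It is also hard to approximate the value of a game against nature in which one player makes many moves [16; 18]. Neither argument applies to approximate Nash equilibria of games like Example 1. Nash equilibrium does not constrain behavior off the path of play, and players who move once cannot carry out a long joint deviation. Moreover, a constant $\varepsilon$ lets every player err with constant probability, so every play may contain long stretches of arbitrary moves.

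Other related work concerns different models. Fox et al. [7] study MAIDs with explicitly given strategies, and show that verifying an equilibrium is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Liu [13] finds a sharp threshold for ex ante approximation by a single agent facing a hidden state, assuming SZK $\ne$ BPP. The closest static analogue of our result is that of Deligkas et al. [6]: in two-action graphical games, finding an $\varepsilon$-Nash equilibrium is PPAD-complete for every $\varepsilon<1/2$.

In this paper we determine the approximation threshold for TAGGs with the information structure of Example 1. For fixed $k$ and any $\varepsilon<1-1/k$, simulating an $\varepsilon$-equilibrium suffices to decide quantified Boolean formulas (Theorem 12). Thus any constant improvement on the guarantee of random play is as hard as backward induction. Unless PSPACE $\subseteq$ P/poly, such equilibria cannot in general even be described by small circuits (Corollary 13). Randomness in the game is essential here: without it, compact exact equilibria always exist and can be found in PLS (Theorem 14). Our hard games use chance variables both as coins and as Boolean gates. They have unbounded interfaces, and so lie outside the tractable class of [10].

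The proof builds on the arithmetization behind IP = PSPACE [14; 18; 19], viewed as a downward self-reducible family of polynomials [22]. We also use the standard techniques of batching evaluations along a curve and list decoding [8; 21]. Paying a prover for correct answers is the idea of rational proofs [1]. Interactive proofs that tolerate corrupted messages were studied in [2], and recursive sumcheck computations were connected to equilibrium complexity in [4]. The new ingredient is *self-grading*: a verifier that fails to reach a verdict nevertheless learns what nearly every prover should have said.

## 2 Representation

### 2.1 Sequential TAGGs

We first recall the parts of the TAGG representation [10] that we need. A game is played over time steps $1,\dots,T$ on a set of *action nodes*. A *decision* selects one action node from a given set, after observing specified earlier variables. The *count* of an action is the number of times it has been selected so far.

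A *chance variable* has an instantiation time and a conditional probability table (CPT), whose parents are action counts or other chance variables. At each step, decisions are made first, counts are then updated, and chance variables are instantiated last. Chance variables may also be instantiated at time 0. A player who chose action $A$ receives $U_A^\tau$ at her *payoff time* $\tau$, where $U_A^\tau$ is a table over some counts and chance variables. All table entries are rational.

**Definition 2:** A *sequential $k$-action TAGG* is a TAGG in which:

1. each player has one decision, with at most $k$ actions and one payoff time;
2. at most one decision is made at each time step;
3. each decision observes all earlier decisions and all chance variables instantiated earlier;
4. all utilities lie in $[0,1]$.

It is *deterministic* if every CPT entry is 0 or 1.

We fix $k\ge2$ throughout. Polynomial bounds may depend on $k$.

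### 2.2 Strategies and Equilibria

A *behavior strategy* maps each configuration that a player may observe to a distribution over her actions. Write $EU_i(\sigma)$ for the expected utility of player $i$ under profile $\sigma$. Our lower bounds hold for a very permissive solution concept.

**Definition 3:** Let $\mu$ be a distribution over behavior strategy profiles, sampled before play and independently of the chance variables. The *regret* of player $i$ is
$$\max_{\sigma_i'}\ \mathbb E_{\sigma\sim\mu}\big[EU_i(\sigma_i',\sigma_{-i})-EU_i(\sigma)\big].$$
We call $\mu$ a *weak $\varepsilon$-equilibrium* if the average of the players' regrets is at most $\varepsilon$.

Bounding every player's regret by $\varepsilon$ gives an $\varepsilon$-coarse correlated equilibrium. If in addition $\mu$ is a single profile, it is an $\varepsilon$-Nash equilibrium. Both are weak $\varepsilon$-equilibria.

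A *circuit for* $\mu$ is a Boolean circuit that maps a shared uniformly random seed, a player and her observation to an action, and that thereby implements $\mu$. This includes independent randomization, in which the players use disjoint parts of the seed.

**Lemma 4:** *In a sequential $k$-action TAGG, uniformly random play is a $(1-1/k)$-Nash equilibrium. There is also a pure Nash equilibrium whose actions, and whose induced distribution on any one chance variable, can be computed in polynomial space.*

**Proof.** Utilities are nonnegative, so at every observation the uniform choice earns at least $1/k$ times the value of the best action. That value is at most 1, which gives the first claim.

For the second, perform backward induction depth first, breaking ties in a fixed order. The game tree has polynomial depth. All values that arise have a common denominator of polynomial length, namely the product of the denominators of all table entries. ∎

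## 3 Self-Grading Protocols

At a high level, our games contain a referee who puts questions to successive groups of players. Each player supplies one symbol of her group's answer. If the referee eventually learns the true answer, she is paid only if her symbol was right. If he never learns it, she is paid regardless. A truthful player is therefore safe whatever the others do.

The difficulty is that the players might all be paid simply by leaving the referee ignorant. We need a referee who either finishes his computation or catches almost every group in an error.

**Definition 5:** Let $1/\delta$ be a positive integer and let $\Lambda=17/\delta^3$. A *protocol* is an efficient referee who interacts with a responder for at most $N$ rounds. The referee may begin by flipping public coins. In each round:

1. he poses a question, determined by the past, that has a unique *true answer* in $\{0,1\}^b$;
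2. he receives a list of at most $\Lambda$ strings in $\{0,1\}^b$;
3. he may flip further public coins.

A round is a *hit* if its list contains the true answer, and a *miss* otherwise. At the end the referee assigns *keys* in $\{0,1\}^b$ to some of the rounds, which we call *graded*. He also outputs a value or $\bot$. He outputs $\bot$ only after using all $N$ rounds.

Let $y$ be a target value, which may depend on the initial coins. A run is *good* if:

- every key is the true answer for its round;
- the output is $y$ or $\bot$;
- if the output is $\bot$, then all but at most $\delta N$ rounds are graded misses.

The protocol is *$(\delta,\eta)$-self-grading for $y$* if a run is good with probability at least $1-\eta$, against every responder who cannot see future coins.

### 3.1 From protocols to games

To divide an answer among players with $k$ actions each, we use a standard concatenated code (compare [21]). We include the construction because $k$ need not be a prime power.

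**Lemma 6:** *There is a code $\mathrm{Enc}:\{0,1\}^b\to\mathbb Z_k^L$ with the following properties. The length $L$ and the encoding time are polynomial in $b$ and $1/\delta$. Given any word, a deterministic polynomial-time decoder returns at most $\Lambda$ messages, including every message whose codeword agrees with the word in at least a $1/k+\delta$ fraction of positions.*

**Proof.** Let $Q=2^a$ be the least power of two with $Q\ge64b/\delta^4$. Read the message as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_Q$, and evaluate it at all $Q$ points. Identify each value with some $u\in\{0,1\}^a$, and replace it by the block $(\langle u,w\rangle \bmod k)_{w\in\mathbb Z_k^a}$.

If $u\ne u'$, then $u-u'$ has a coordinate equal to $\pm1$. Their blocks therefore agree in exactly a $1/k$ fraction of positions. Represent the $k$ symbols by unit vectors with pairwise inner product $-1/(k-1)$, and a block by the normalized concatenation of its symbols. Two blocks with agreement $\alpha$ then have inner product $(k\alpha-1)/(k-1)$, so the valid blocks are orthonormal. By Bessel's inequality, at most $4/\delta^2$ of them have agreement at least $1/k+\delta/2$ with any received block.

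Enumerating these gives at most $4Q/\delta^2$ (point, value) pairs. A message with overall agreement at least $1/k+\delta$ passes through at least $\delta Q/2$ of the pairs. Given $s$ distinct pairs, the algorithm of [8] finds all polynomials of degree less than $b$ through more than $\sqrt{bs}$ of them, in deterministic time polynomial in $s$ and $Q$. Our choice of $Q$ makes it applicable. We return the messages that pass through at least $\delta Q/2$ pairs.

Two such messages share fewer than $b$ pairs. If there were $\Lambda$ of them, they would cover at least $\Lambda\delta Q/2-\Lambda^2b/2>6Q/\delta^2$ pairs, which is impossible. ∎

**Lemma 7:** *From a $(\delta,\eta)$-self-grading protocol for $y$ we can construct a sequential $k$-action TAGG, in time polynomial in $N$, $b$, $1/\delta$ and the referee's running time. Some of its chance variables record the referee's output, and:*

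1. *under every distribution over profiles, the output lies outside $\{y,\bot\}$ with probability at most $\eta$;*
2. *under every weak $\varepsilon$-equilibrium, the output is $y$ with probability at least $1-1/k-\varepsilon-2\delta-2\eta$.*

*The game has exactly $k$ action nodes. Each utility function has values in $\{0,1\}$ and at most one parent. Each chance variable is a fair coin or a deterministic bit with at most two parents. If the referee flips no coins, the game is deterministic.*

**Proof.** There are $n=NL$ players $(t,i)$, for $t\le N$ and $i\le L$. They move in lexicographic order at times $1,\dots,n$, and all have action set $\mathbb Z_k$. The actions of group $t$ form a word. Decoding this word by Lemma 6 gives the list for round $t$.

If round $t$ is graded with key $a_t$, player $(t,i)$ receives 1 when her action is $\mathrm{Enc}(a_t)_i$, and 0 otherwise. If round $t$ is ungraded or is never reached, she receives 1.

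To write this as a TAGG, create for each action and time a chance variable holding the parity of that action's count. Consecutive parities reveal each move. The decoder, the referee and the payment rule are Boolean circuits, whose gates become deterministic chance variables. The coins of round $t$ are instantiated just after the last move of group $t$. The player who moves at time $\tau$ has payoff time $n+\tau$. The function $U_A^{n+\tau}$ copies the gate that says whether action $A$ earns her a payment.

Every distribution over profiles defines a responder who cannot see future coins. This proves part 1.

For part 2, note that player $(t,i)$ can determine the current question from her observation. She can therefore play the $i$th symbol of the encoding of its true answer. This earns 1 in every good run, so it guarantees her expected utility at least $1-\eta$ against any behavior of the others.

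In a graded miss whose key is true, less than a $1/k+\delta$ fraction of the group is paid, by Lemma 6. Hence the average utility in a good run with output $\bot$ is at most $1/k+2\delta$. If $p$ is the probability of output $y$, all other runs together have probability at most $p+\eta$. It follows that
$$\varepsilon\ \ge\ (1-\eta)-(1/k+2\delta+p+\eta),$$
which is the claimed bound. ∎

### 3.2 Exploiting verifiable answers

We begin with the case in which the referee can recognize a true answer on sight. An instance of *sink-of-verifiable-line* (SVL) [3] consists of circuits $S$ and $V$, a string $x_0$, and an integer $R$ written in binary. Let $x_i=S^i(x_0)$. We are promised that, for $i\le R$, $V(x,i)=1$ exactly when $x=x_i$. The task is to find $x_R$.

**Lemma 8:** *Every SVL instance has a $(\delta,0)$-self-grading protocol for $x_R$ that flips no coins and runs in time polynomial in the instance size and $1/\delta$.*

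**Proof.** Let $d$ be the least positive integer with $2^d\ge R$, and extend the line by $x_i=x_R$ for $i>R$. Let $\Delta=4/\delta$ and $N=2(d\Delta+1)/\delta$.

A call at level $\ell$ computes $x_{i+2^\ell}$ from $i$ and $x_i$. At level 0 it does so directly. At a higher level it asks for $x_{i+2^\ell}$ for up to $\Delta$ rounds, stopping when $V$ accepts a list element. If none is accepted, it makes two calls at level $\ell-1$. In either case it now knows the answer, grades its rounds and returns. The referee runs the level-$d$ call from $x_0$, and outputs $\bot$ if this needs more than $N$ rounds.

Suppose he outputs $\bot$. At most $d$ calls are unfinished, so at most $d\Delta$ rounds are ungraded. A call has children only after $\Delta$ misses, so there are at most $1+2N/\Delta$ calls. Each contains at most one hit. The number of rounds that are hits or ungraded is thus at most $d\Delta+1+2N/\Delta=\delta N$. ∎

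### 3.3 Exploiting algebraic structure

For PSPACE, checking an answer takes many further rounds. These rounds may be missed too, and they must themselves be graded. We handle both problems using polynomials.

**Lemma 9:** *Let $\Phi(z)$ be a prenex quantified 3-CNF formula, possibly with free variables $z$, and let $\mathbb F$ be a finite field. There are polynomials $F_0,\dots,F_d:\mathbb F^w\to\mathbb F$ of total degree at most $D$, where $d,w,D\ge1$ depend only on $\Phi$ and are polynomial in $|\Phi|$. The following can be done efficiently:*

1. *evaluate $F_0$;*
2. *given $\ell\ge1$ and a point $p$, find three points, its* children*, and compute $F_\ell(p)$ from the values of $F_{\ell-1}$ on them;*
3. *given $j\le\ell$ and $p$, find $p'$ with $F_j(p)=F_\ell(p')$;*
4. *given a Boolean $z$, find $p_z$ such that $F_d(p_z)\in\{0,1\}$ is the truth value of $\Phi(z)$.*

**Proof.** We follow [19; 22]. Suppose $\Phi$ has $m$ variables in total, $c$ clauses and, without loss of generality, at least one quantifier. Let $f_0$ be the usual arithmetization of its matrix, of degree at most $3c$.

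For a polynomial $f$ and a variable $x_j$, let $f^0$ and $f^1$ be the results of setting $x_j$ to 0 and 1. Process the quantifiers from the inside out. For each, first linearize all $m$ variables one at a time, by $f\mapsto(1-x_j)f^0+x_jf^1$. Then apply $f\mapsto f^0f^1$ for $\forall x_j$, or $f\mapsto1-(1-f^0)(1-f^1)$ for $\exists x_j$. This yields a sequence $f_0,\dots,f_d$ with degrees at most $\max(3c,2m)$. On Boolean points $f_d$ gives the truth value of $\Phi$.

Now introduce variables $y_0,\dots,y_d$ and set $F_\ell(y,x)=\sum_{j\le\ell}y_jf_j(x)$. Property 1 is immediate. If $e_j$ is the $j$th unit vector, then $F_j(e_j,x)=f_j(x)$, which gives property 4. Property 3 follows by setting $y_{j+1},\dots,y_d$ to zero. For property 2, we have $F_\ell(y,x)=F_{\ell-1}(y,x)+y_\ell f_\ell(x)$, and $f_\ell(x)$ is computed from two values of $f_{\ell-1}=F_{\ell-1}(e_{\ell-1},\cdot)$. ∎

Given $\delta$ and $\eta\in(0,1)$, we set
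$$\Delta=\frac{6Dd^2}{\delta},\qquad M=3\Delta^2Dd,\qquad N=\frac{2(d^2+d\Delta)}{\delta}.$$
Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge N\Lambda dMD/\eta$. It can be constructed in deterministic polynomial time.

The *curve through* points $p_1,\dots,p_s$ is the polynomial map $C:\mathbb F\to\mathbb F^w$ of degree less than $s$ that sends the first $s$ field elements to these points. The curve through no points is the zero map. If $C$ has degree less than $s$, then $F_j\circ C$ is a univariate polynomial of degree less than $sD$.

### 3.4 Verification from scattered hits

A *session* tries to learn $F_\ell\circ C$, for some $\ell\ge1$ and some curve $C$ of degree less than $M$. The usual interactive proof devotes one round to each level, so a single miss breaks it. We instead ask about all levels in every round, and let each round check all of its predecessors.

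Round $t=1,\dots,\Delta$ of a session proceeds as follows.

1. Set $C_{t,\ell}=C$. For $1\le j<\ell$, let the *auxiliary curve* $C_{t,j}$ be the curve through the children, at level $j+1$, of the points $p_{s,j+1}$ with $s<t$. These points were defined in step 3 of earlier rounds. Each auxiliary curve has degree less than $3\Delta$.
2. Ask for the tuple $(F_j\circ C_{t,j})_{1\le j\le\ell}$. Parse each list element as a tuple $(g_1,\dots,g_\ell)$ of polynomials of degree less than $MD$.
3. Draw $r_t\in\mathbb F$ uniformly, and set $p_{t,j}=C_{t,j}(r_t)$ for each $j$.
4. For $j=1,\dots,\ell$ in turn, and for every $s\le t$:
   (a) Try to *deduce* $F_j(p_{s,j})$ from the children of $p_{s,j}$. If $j=1$, evaluate $F_0$ on them. If $j>1$ and some pair $(s',j-1)$ with $s<s'\le t$ is certified, read their values from its polynomial.
   (b) If a value $v$ was deduced and some element of the list of round $s$ has $g_j(r_s)=v$, then *certify* the pair $(s,j)$ with the first such $g_j$.
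5. If some pair $(s,\ell)$ is certified, the session *succeeds* and returns its polynomial.

A session that completes $\Delta$ rounds without succeeding *fails*. Answers are padded to the common length $b=dMD\log_2|\mathbb F|$.

Call round $t$ *unlucky* if, for some list element and some $j$, the polynomial $g_j$ differs from $F_j\circ C_{t,j}$ but agrees with it at $r_t$. The curves and the list are fixed before $r_t$ is drawn. Hence, conditional on any past, a round is unlucky with probability at most
$$\Lambda dMD/|\mathbb F|\le\eta/N. \tag{1}$$

**Lemma 10:** *In a session with no unlucky round, every certified polynomial is correct, and at most $\ell$ rounds are hits.*

**Proof.** We prove correctness by induction on $j$. Values deduced at level 1 come directly from $F_0$. Those at a level $j>1$ come from polynomials certified at level $j-1$, which are correct by induction. A polynomial certified for $(s,j)$ therefore agrees with $F_j\circ C_{s,j}$ at $r_s$. Since round $s$ is not unlucky, the two are equal.

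Now suppose that rounds $t_1>t_2>\dots>t_\ell$ are hits, and consider step 4 of round $t_1$. The value at $p_{t_1,1}$ is deduced and the true polynomial matches it, so $(t_1,1)$ is certified. If $(t_{j-1},j-1)$ is certified, then the value at $p_{t_j,j}$ is deduced, because $t_j<t_{j-1}$. As round $t_j$ is a hit, $(t_j,j)$ is certified too. Thus $(t_\ell,\ell)$ is certified, and the session ends no later than its $\ell$th hit. ∎

### 3.5 Grading the rounds

Even a successful session may leave the referee ignorant of the answers to its missed rounds. He recovers them recursively. The important point is that the degree of an auxiliary curve does not depend on $M$. We chose $M$ large enough for all auxiliary questions of a session to fit into a *single* recursive call. The recursion then branches only after a failed session.

The procedure $\mathrm{Solve}(\ell,P)$ computes $F_\ell$ on a list $P$ of at most $M$ points. If $\ell=0$, it evaluates $F_0$ directly. Otherwise:

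1. Run a session at level $\ell$ on the curve $C$ through $P$.
2. Evaluate each auxiliary curve $C_{t,j}$ of the session at $3\Delta D$ distinct field elements. This gives at most $\Delta d\cdot3\Delta D=M$ points. By property 3 of Lemma 9, express the required values of $F_j$ as values of $F_{\ell-1}$. Obtain them with one call to $\mathrm{Solve}(\ell-1,\cdot)$, and interpolate every $F_j\circ C_{t,j}$ with $j<\ell$.
3. If the session failed, evaluate $C$ at $MD$ distinct field elements. Divide the $3MD$ children of the resulting points into $3D$ lists of size $M$. Call $\mathrm{Solve}(\ell-1,\cdot)$ on each list, and interpolate $F_\ell\circ C$.
4. All polynomials requested in the session are now available. Use them as the keys for its rounds, and return the values of $F_\ell$ on $P$.

**Theorem 11:** *For every point $p^*\in\mathbb F^w$ there is a $(\delta,\eta)$-self-grading protocol for $F_d(p^*)$. It can be constructed and run in time polynomial in $|\Phi|$, $1/\delta$ and $\log(1/\eta)$. The same holds if $p^*$ is chosen by the initial coins.*

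**Proof.** The referee runs $\mathrm{Solve}(d,\{p^*\})$ and outputs its result. If the procedure requests more than $N$ rounds, he stops it and outputs $\bot$. Each call at a positive level requests at least one round and has at most $3D+1$ children. The running time is therefore polynomial.

By (1), with probability at least $1-\eta$ no round is unlucky. We show that every such run is good. Lemma 10 and induction on $\ell$ show that all returned values and all keys are correct. It remains to count rounds when the output is $\bot$.

*Ungraded rounds.* A finished call has graded its entire session. At most $d$ calls are unfinished, so at most $d\Delta$ rounds are ungraded.

*Hits.* Let $f$ be the number of failed sessions. Each used $\Delta$ rounds, so $f\le N/\Delta$. In the tree of calls, a call whose session failed has at most $3D+1$ children, and every other call has at most one. The tree thus has at most $1+3Df$ leaves, and at most $d(1+3Df)$ calls at positive levels. By Lemma 10, the session of each such call contains at most $d$ hits.

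The number of rounds that are hits or ungraded is therefore at most
$$d\Delta+d^2\Big(1+\frac{3DN}{\Delta}\Big)=(d\Delta+d^2)+\frac{3Dd^2}{\Delta}N=\frac{\delta N}2+\frac{\delta N}2=\delta N.$$
All other rounds are graded misses. ∎

## 4 Computing Nash Equilibria

### 4.1 Games with chance moves

We can now prove our main result.

**Theorem 12:** *Fix $k\ge2$. Given a closed quantified Boolean formula $\Phi$ and a rational $0<\gamma\le1-1/k$, we can construct a sequential $k$-action TAGG in deterministic time polynomial in the input length and $1/\gamma$. The game satisfies the structural restrictions of Lemma 7 and has an output, recorded in chance variables, such that:*

1. *under every distribution over profiles, the output is neither $\bot$ nor the truth value of $\Phi$ with probability at most $\min(\gamma/8,2^{-|\Phi|})$;*
2. *under every weak $(1-1/k-\gamma)$-equilibrium, the output is the truth value of $\Phi$ with probability at least $\gamma/2$.*

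**Proof.** Let $\delta=1/\lceil8/\gamma\rceil$ and $\eta=\min(\gamma/8,2^{-|\Phi|})$. Put $\Phi$ in prenex 3-CNF form. Apply Theorem 11 to the point given by property 4 of Lemma 9, and then apply Lemma 7. The probability in part 2 is at least $\gamma-2\delta-2\eta\ge\gamma/2$. ∎

Thus $O(1/\gamma)$ simulated plays of any such equilibrium decide $\Phi$ with bounded error. Predicting equilibrium play is equally hard. Fix $\varepsilon=1-1/k-\gamma$. Suppose we are promised that a given chance variable equals 1 with probability at least $\gamma/2$ in every $\varepsilon$-Nash equilibrium, or with probability at most $\gamma/8$ in every one. By Theorem 12 and Lemma 4, distinguishing these cases is PSPACE-complete under deterministic many-one reductions.

We next answer the question about compact strategies.

**Corollary 13:** *Fix $k\ge2$ and $0\le\varepsilon<1-1/k$, and consider the class of sequential $k$-action TAGGs.*

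1. *A randomized polynomial-time algorithm that outputs a circuit for a weak $\varepsilon$-equilibrium, with probability at least $2/3$, exists if and only if PSPACE = BPP.*
2. *Every game has a weak $\varepsilon$-equilibrium with a circuit of size polynomial in the size of the game if and only if PSPACE $\subseteq$ P/poly.*

*Both statements also hold for $\varepsilon$-Nash and $\varepsilon$-coarse correlated equilibria.*

**Proof.** If PSPACE $\subseteq$ P/poly, the exact pure equilibrium of Lemma 4 has polynomial-size circuits. If PSPACE = BPP, we can construct them: amplify a randomized algorithm for this equilibrium's actions and fix its coins at random, so that it is correct on all observations with high probability.

For the converses, fix a rational $\gamma>0$ with $\varepsilon\le1-1/k-\gamma$. For part 1, run the assumed algorithm a constant number of times on the game of Theorem 12. Simulate each resulting circuit $O(1/\gamma)$ times, and return the first output other than $\bot$. With high probability there is such an output. By part 1 of the theorem, no circuit is likely to produce a wrong one, whether or not it implements an equilibrium.

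For part 2 we need one game to serve all inputs of a given length. For any language in PSPACE and any input length, membership of $z$ is expressed by a polynomial-size formula $\Phi(z)$ [20]. Let
$$J=\lceil40(2D+1)/\gamma\rceil,\qquad \delta=1/\lceil8/\gamma\rceil,\qquad \eta=\min\big(\gamma/8,\,1/(10J)\big).$$
Apply Theorem 11 with a uniformly random $p^*$, and then Lemma 7. Take a circuit for a weak $\varepsilon$-equilibrium of this game as advice. A simulation from a uniform point $p^*$ returns $F_d(p^*)$ with probability at least $\gamma/2$, and a wrong value with probability at most $\eta$.

Given $z$, choose $u,v\in\mathbb F^w$ uniformly. Run independent simulations from the points $p_z+\lambda u+\lambda^2v$, for $J$ distinct nonzero values of $\lambda$. These points are uniform and pairwise independent. The number of correct outputs thus has mean at least $20(2D+1)$ and variance at most its mean. By Chebyshev's inequality it is at least $2D+1$ with probability at least $9/10$. With probability at least $9/10$ no output is wrong.

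When both events occur, we interpolate the polynomial $\lambda\mapsto F_d(p_z+\lambda u+\lambda^2v)$, which has degree at most $2D$, and evaluate it at 0. This decides $\Phi(z)$. The language is therefore in BPP/poly, which equals P/poly. ∎

### 4.2 Deterministic games

Without coins the situation is different, because a single continuation suffices to deter a deviation.

**Theorem 14:** *Fix $k\ge2$, and consider deterministic sequential $k$-action TAGGs.*

1. *Every game has an exact pure Nash equilibrium with a polynomial-size circuit, and finding one reduces to a problem in PLS.*
2. *For every fixed $0\le\varepsilon<1-1/k$, SVL reduces in randomized polynomial time to finding a circuit for a weak $\varepsilon$-equilibrium.*

**Proof.** For part 1, number the players in order of play. Let $u_i(a)$ be the utility of player $i$ under the action sequence $a$; it is computable in polynomial time. A *candidate* specifies, for each player $i$ and each of her actions $c$, a sequence $q_{i,c}$ of actions for the later players. A candidate determines a play $a$ inductively: set
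$$v_{i,c}=u_i(a_1,\dots,a_{i-1},c,q_{i,c}),$$
and let $a_i$ be the first action maximizing $v_{i,c}$.

Suppose that $u_i(a)\ge v_{i,a_i}$ for all $i$. Let the players follow $a$, switching to $q_{i,c}$ if the first departure from $a$ is player $i$ choosing $c$. Such a deviation earns $v_{i,c}\le v_{i,a_i}\le u_i(a)$. The profile is thus a Nash equilibrium, and it has a polynomial-size circuit.

Otherwise, take the first $i$ with $u_i(a)<v_{i,a_i}$, and replace $q_{i,a_i}$ by $(a_{i+1},\dots,a_n)$. The values $v_{j,c}$ with $j<i$ do not change. One value of player $i$ decreases, and her others stay fixed. Hence the vector $(\sum_c v_{j,c})_{j\le n}$ decreases lexicographically. After clearing denominators, this vector can be encoded as an integer potential of polynomial length. This defines a PLS problem whose local optima give equilibria.

For part 2, combine Lemmas 8 and 7 with a sufficiently small constant $\delta$. Each simulated play returns $x_R$ with constant probability, and the result can be checked using $V$. ∎

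By part 1, finding a Nash equilibrium of a deterministic sequential TAGG is not NP-hard unless NP = coNP [11]. By part 2, the threshold $1-1/k$ nevertheless persists whenever SVL is hard, as it is under the obfuscation assumptions of [3].

## 5 Conclusions

Unless PSPACE $\subseteq$ P/poly, a compactly represented dynamic game need not have a compact approximate equilibrium, even with perfect information and one move per player. For sequential $k$-action TAGGs with chance moves the threshold is exact. Regret $1-1/k$ requires no computation, while any smaller constant is PSPACE-hard to attain. Allowing correlation does not change this, and neither does averaging regret over the players.

Two questions remain open. The first is the exact complexity of the deterministic case, which we have placed between SVL and PLS. The second is whether PSPACE-hardness at constant $\varepsilon$ survives when chance variables cannot act as general circuits, so that the players themselves would have to carry out the referee's computation.
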